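# Honest Simultaneous Credible Bands for BART with Many Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that simultaneous credible bands of Bayesian additive regression trees (BART) are confidence bands, without inflation, once the forest is large enough. The setting is Gaussian regression with known variance in any fixed dimension, under a design condition met by i.i.d. covariates with a density bounded above and below. The prior is that of Chipman, George and McCulloch, with continuous cutpoints and a number of trees that is polynomial in $n$ and at least $n^{1/2+\kappa}$, for some $\kappa\in(0,1/2)$. The supremum-norm credible band then has asymptotically at least nominal coverage, uniformly over compact subsets of the first-order mixed Sobolev space. Its radius is $n^{-1/4+o(1)}$, and no band with this guarantee has a better exponent. The guarantee also holds for bands over any prespecified family of up to $\exp(n^{\kappa/16})$ averages of the regression function. With at most $n^{1/2-\kappa}$ trees, it fails already for a single pointwise interval.

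## 1. Introduction

BART [10] is used largely because it reports uncertainty along with its fit. Many uses of that uncertainty are simultaneous. An analyst may draw a band around a surface, ask where a treatment effect is positive, or search the posterior for interesting subgroups [11]. Contraction results in $L^2$ [12, 15, 21] do not justify such statements. Neither do the available Bernstein–von Mises theorems, which treat one functional at a time, with modified leaf priors [19] or after a correction of the posterior [5, 26].

Castillo and Ročková [7] obtained confidence bands for Bayesian trees; see also [6, 20]. Their band is built from a single dyadic tree and is adaptive under self-similarity. Its radius is read off the median tree and multiplied by a diverging factor. They note that frequentist validation of the plain $L^\infty$ credible band is missing in their setting, and they leave forests for future work.

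This paper treats the plain credible band of a forest in any fixed dimension. We observe
$$Y_i=f_0(X_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,1),\quad i=1,\dots,n,\tag{1}$$
at well-spread points $X_i\in[0,1]^d$, and $f_0$ has square-integrable mixed first derivatives. When the number of trees is polynomial in $n$ and at least $n^{1/2+\kappa}$, we prove the following.

- The posterior is close to an explicit Gaussian law, jointly over very large families of averages of $f$, including point evaluations (Theorem 1).
- The supremum-norm credible band is honest over compact classes, and its radius has the optimal exponent (Theorem 2).
- Bands for families of averages are honest over the same classes (Theorem 3). For rectangular subgroups with at least $n^{1/2+\kappa}$ observations, simultaneous coverage is asymptotically exact (Theorem 4).

The exponent $1/2$ cannot be lowered in Theorem 3 (Theorem 5). Unlike the band of [7], ours needs no self-similarity and does not adapt to additional smoothness. We know of no published coverage result for simultaneous bands of a sum-of-trees posterior.

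The closest work on forests concerns the Gaussian process limit of the BART *prior* [14, 18]. McCartan and Huang [17] prove this limit for symmetric trees, identify its reproducing kernel Hilbert space with the mixed Sobolev space, and analyse ridge regression on trees drawn independently of the data. For independent features, spectral approximation of the kernel follows from leverage bounds [2, 3]. For Gaussian priors, it is well understood that undersmoothing gives conservative credible sets [13, 25, 27]. We use these ideas.

The difficulty is that the posterior chooses its trees after seeing the noise. A few trees that concentrate in one place, or avoid it, could spoil a supremum-norm statement. We handle this by convexity. Under pure noise, Anderson's inequality shows that the posterior on forests, averaged over the data, is almost a product measure in a precise sense. Moreover, the noise conditioned on the selected forest is symmetric, and it is strongly log-concave once rare forests are discarded. Selection therefore creates no systematic bias. A second use of Anderson's inequality transfers these facts to nonzero signals. Conditioning on a randomised selection is familiar from selective inference [23].

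Section 2 describes the prior and Section 3 states the results. A discussion follows in Section 4. Section 5 proves Theorem 1, and Section 6 contains the remaining proofs.

*Notation.* A box is a product of subintervals of $[0,1]$. The symbol $|\cdot|$ denotes Euclidean norm, volume, cardinality or number of leaves, according to its argument. For matrices, $\|\cdot\|$ and $\|\cdot\|_1$ are the operator and trace norms, and $\preceq$ is the semidefinite order. We write $g(X)=(g(X_1),\dots,g(X_n))^\top$ and $\lambda(g)=\int g\,d\lambda$, and identify a point with its Dirac mass. Constants $c,C>0$ may change from line to line.

## 2. Forests and Gaussian Processes

### 2.1. The BART prior

A tree $T$ is grown from the cell $[0,1]^d$. A node at depth $l$ is split with probability $p_l\in(0,1)$, where $p_l\to0$. The splitting variable $i$ is uniform on $\{1,\dots,d\}$, and the cutpoint $t$ is uniform on the corresponding side of the cell. The left child receives the points with $x_i\le t$. The default $p_l=0.95(1+l)^{-2}$ of [10] is included. We write $Q$ for the law of $T$ and identify $T$ with its set of leaves.

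The prior $\Pi$ is the law of
$$f=\sum_{j=1}^m\sum_{A\in T_j}\beta_{jA}1_A,\qquad \mathbf T=(T_1,\dots,T_m)\sim Q^m,\qquad \beta_{jA}\overset{iid}{\sim}\mathcal N(0,\tau^2/m),$$
with $\tau>0$ fixed. We denote the posterior mean by $\bar f$ and the posterior standard deviation of $\lambda(f)$ by $\hat s_\lambda$.

### 2.2. The Gaussian surrogate

Let $\Lambda$ be the finite measure on boxes defined by $\int u\,d\Lambda=E_Q\sum_{A\in T}u(A)$. For finite signed measures $\nu,\nu'$, the prior covariance of $\nu(f)$ and $\nu'(f)$ is
$$k(\nu,\nu')=\tau^2\int\nu(A)\nu'(A)\,d\Lambda(A).$$
Put $K=(k(X_i,X_j))_{ij}$ and $\Sigma=I+K$. For a probability measure $\lambda$ on $[0,1]^d$, define
$$w_\lambda=\Sigma^{-1}(k(X_i,\lambda))_{i\le n},\qquad \nu_\lambda(g)=\lambda(g)-w_\lambda^\top g(X).$$
Under a Gaussian prior with covariance $k$, the posterior of $\lambda(f)$ would be the law of $w_\lambda^\top Y+Z_\lambda$. Here $Z$ is centred Gaussian with
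$$\operatorname{Cov}(Z_\lambda,Z_\mu)=k(\nu_\lambda,\nu_\mu)+w_\lambda^\top w_\mu,\qquad s_\lambda^2:=\operatorname{Var}Z_\lambda.\tag{2}$$
Replacing $w_\lambda$ by any other vector, also in the definition of $\nu_\lambda$, can only increase this expression for $s_\lambda^2$.

### 2.3. Design and smoothness

The design is deterministic. We assume throughout that, for a constant $D$ and all large $n$:

**(D)** There are weights $\rho_i\in[1/D,D]$ such that every box $B$ with $|B|\le n^{-1/2}$ satisfies
$$\Big|\frac1n\sum_i\rho_i1_B(X_i)-|B|\Big|\le n^{-3/4}\log n.$$

An i.i.d. sample from a density with values in $[1/D,D]$ satisfies (D) almost surely for large $n$. Indeed, let $\rho_i$ be the inverse density at $X_i$. Bernstein's inequality handles the boxes with corners on a grid of mesh $1/n$, and these bracket every box up to volume $2d/n$. Under (D), a box of volume $O(n^{-1/2})$ contains $O(\sqrt n)$ design points.

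The mixed Sobolev space $\mathcal S$ consists of the functions
$$h(x)=\sum_{S\subset\{1,\dots,d\}}\int_{[0,1]^S}g_S(t)\,1\{x_i\le t_i\text{ for all }i\in S\}\,dt,\qquad \|h\|_{\mathcal S}^2=\sum_S\|g_S\|_{L^2}^2<\infty.\tag{3}$$
It is the $d$-fold tensor product of $H^1[0,1]$ with squared norm $h(1)^2+\int h'^2$. Its ball of radius $M$ is denoted by $\mathcal S(M)$. Single functions in $\mathcal S$, bounded subsets of $C^{d+1}$, and balls of mixed Sobolev smoothness greater than one are all relatively compact in $\mathcal S$.

## 3. Simultaneous Inference with BART

In Sections 3.1–3.3 we assume that, for a fixed $\kappa\in(0,1/2)$,
$$n^{1/2+\kappa}\le m\le n^{1/\kappa}.\tag{4}$$
The level $\gamma\in(0,1)$ is fixed. A deterministic family $\mathcal L=\mathcal L_n$ of probability measures on $[0,1]^d$ is *admissible* if $\log|\mathcal L|\le n^{\kappa/16}$. It may depend on the design.

### 3.1. Gaussian approximation of the posterior

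**Theorem 1.** *Let $M>0$. There are $c,C>0$ such that, for all large $n$, all admissible $\mathcal L$ and all $f_0\in\mathcal S(M)$, the following hold with $P_{f_0}$-probability at least $1-C\exp(-cn^{\kappa/8})$.*

*(a) For every $\lambda\in\mathcal L$,*
$$|\lambda(\bar f)-w_\lambda^\top Y|\le n^{-\kappa/8}s_\lambda,\qquad |\hat s_\lambda-s_\lambda|\le n^{-\kappa/8}s_\lambda.$$

*(b) For every closed rectangle $E\subset\mathbb R^{\mathcal L}$,*
$$\Big|\Pi\big[(\lambda(f-\bar f))_{\lambda\in\mathcal L}\in E\mid Y\big]-P\big[(Z_\lambda)_{\lambda\in\mathcal L}\in E\big]\Big|\le Cn^{-\kappa/16}.$$

Each average is approximated on its own scale $s_\lambda$. This ranges from order $n^{-1/2}$ for the mean over the design to $n^{-1/4+o(1)}$ for a point evaluation.

### 3.2. Supremum-norm convergence and honest bands

Let $R_n$ be the $(1-\gamma)$-quantile of $\|f-\bar f\|_\infty$ under the posterior, and let
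$$\mathcal C_n=\{g:\|g-\bar f\|_\infty\le R_n\}.$$

**Theorem 2.** *(a) For all $M,\theta>0$, uniformly over $f_0\in\mathcal S(M)$,*
$$E_{f_0}\Pi\big[\|f-f_0\|_\infty>n^{-1/4+\theta}\mid Y\big]\to0,\qquad P_{f_0}\big[cn^{-1/4}\le R_n\le n^{-1/4+\theta}\big]\to1.$$

*(b) For every compact $\mathcal F\subset\mathcal S$,*
$$\liminf_{n\to\infty}\ \inf_{f_0\in\mathcal F}P_{f_0}[f_0\in\mathcal C_n]\ge1-\gamma.$$

**Remark 1.** The exponent $1/4$ is optimal at every $f_0\in\mathcal S$, by a two-point argument as in [16]. The tent function
$$g_{n,t}(x)=\frac{n^{-1/4}}{\log n}\big(1-\sqrt n\,|x_1-t|\big)_+\tag{5}$$
satisfies $\|g_{n,t}\|_{\mathcal S}+|g_{n,t}(X)|\le C/\log n$. Hence $\{f_0\}\cup\{f_0+g_{n,0}:n\ge2\}$ is compact, and the total variation distance between $P_{f_0}$ and $P_{f_0+g_{n,0}}$ tends to zero. Any band with property (b) therefore has diameter at least $n^{-1/4}/\log n$ with $P_{f_0}$-probability at least $1-2\gamma-o(1)$. Replacing $\log n$ in (5) by a large constant shows that the exponent in (a) is minimax over $\mathcal S(M)$.

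**Corollary 1** (treatment effects). *Suppose that treated and control samples are independent, have sizes of order $n$, and follow (1) with regression functions $f_0^1$ and $f_0^0$. Give $f^1$ and $f^0$ independent BART priors, and assume (D) and (4) for each sample. Then Theorem 2 holds for $f^1-f^0$ and its supremum-norm credible band, with both regression functions ranging over $\mathcal S(M)$ in (a) and over $\mathcal F$ in (b).*

### 3.3. Bands for averages and subgroups

Given positive weights $\omega_\lambda$, let $R$ be the posterior $(1-\gamma)$-quantile of $\max_{\lambda\in\mathcal L}|\lambda(f-\bar f)|/\omega_\lambda$. Set
$$\mathcal C_n(\mathcal L,\omega)=\{g:|\lambda(g-\bar f)|\le R\,\omega_\lambda\text{ for all }\lambda\in\mathcal L\}.$$

**Theorem 3.** *Let $\mathcal L_n$ be admissible. Let the weights be deterministic, or let $\omega_\lambda=\hat s_\lambda$. For every compact $\mathcal F\subset\mathcal S$,*
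$$\liminf_{n\to\infty}\ \inf_{f_0\in\mathcal F}P_{f_0}[f_0\in\mathcal C_n(\mathcal L_n,\omega)]\ge1-\gamma.$$

This covers pointwise intervals, studentised bands on a grid, and partial dependence curves on a grid. It also covers searches over subgroups. For a box $B$ containing $n_B\ge1$ design points, let $\lambda_B$ be their empirical distribution. There are at most $(n+1)^{2d}$ such measures, and $s_{\lambda_B}\le n_B^{-1/2}$ by the minimality in (2). The studentised band thus covers all rectangular subgroup means at once, with half-widths $O_P(\sqrt{\log n/n_B})$.

For large subgroups the coverage is exact. Let $\bar Y_B$ be the mean response in $B$, and let $\mathbb W_B=n_B^{-1/2}\sum_{X_i\in B}\xi_i$.

**Theorem 4.** *Let $B$ range over the boxes with $n_B\ge n^{1/2+\kappa}$, identifying boxes that contain the same design points. Uniformly over $f_0\in\mathcal S(M)$, in $P_{f_0}$-probability,*
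$$\sup_{E}\Big|\Pi\big[(\sqrt{n_B}\,(\lambda_B(f)-\bar Y_B))_B\in E\mid Y\big]-P[(\mathbb W_B)_B\in E]\Big|\to0,$$
*where $E$ ranges over closed rectangles. The band for these subgroups with weights $n_B^{-1/2}$ has coverage tending to $1-\gamma$, uniformly over $\mathcal S(M)$.*

The Bernstein–von Mises theorem of [7] forces the first layers of the tree to be full. No such change of prior is needed here.

### 3.4. Lower bound: too few trees

**Theorem 5.** *Let $1\le m\le n^{1/2-\kappa}$ with $\kappa\in(0,1/2)$. There are design points $x_n$ and a compact set $\mathcal F\subset\mathcal S$ such that*
$$\inf_{f_0\in\mathcal F}P_{f_0}[f_0\in\mathcal C_n(\{x_n\},1)]\to0.$$

## 4. Discussion

The number of trees governs whether BART's uncertainty statements are honest. Polynomially above $\sqrt n$, the forest keeps enough unneeded splits to represent the features that the data cannot rule out. Polynomially below $\sqrt n$, it does not.

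Several questions remain open. Theorem 5 shows that the threshold is sharp for Theorem 3, but the constant-width band $\mathcal C_n$ might still cover with fewer trees. We have not treated unknown noise variance, a hyperprior on $\tau$, or growing dimension. Discontinuous regression functions are excluded. By Remark 1, adaptation to higher smoothness would require a restriction such as the self-similarity used in [7]. Finally, the results concern the exact posterior and say nothing about the mixing of samplers.

## 5. Proof of Theorem 1

We first show that no single leaf is influential. Under pure noise, we then show that the posterior forest is regular and that selecting it does not inflate the noise. Finally we add the signal and compare Gaussian laws.

We take $\tau=1$, since other values only change constants, and assume that $n$ is large. Put
$$\delta=n^{-\kappa/4},\qquad L=\delta^{-1/2},\qquad \eta=\delta^{7/2},$$
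so that $\log|\mathcal L|\le\delta^{-1/4}$. A quantity is *negligible* if it is at most $C\exp(-c\delta^{-1/2})$, uniformly in $\mathcal L$ and $f_0\in\mathcal S(M)$. We use the following published results.

**(A)** Anderson [1]. If $Z$ is centred Gaussian and $\psi\ge0$ is even and log-concave, then $E\psi(Z+b)\le E\psi(Z)$ for every $b$.

**(B)** Brascamp and Lieb [4]. Under a density $e^{-V}$ with $\nabla^2V\succeq I/2$, the linear form $y\mapsto a^\top y$ has variance at most $2|a|^2$. We also use Prékopa's theorem, proved there too, that marginals of log-concave functions are log-concave.

**(F)** Matrix Freedman inequality [24]. Let $\Xi_j$ be symmetric $q\times q$ martingale differences with $\|\Xi_j\|\le b$ and $\|\sum_jE_{j-1}\Xi_j^2\|\le\sigma^2$. Then
$$P\big[\|\textstyle\sum_j\Xi_j\|\ge t\big]\le2q\exp\{-t^2/(2\sigma^2+2bt/3)\}.$$

**(N)** Nazarov's inequality [8, Lemma A.1]. Let $Z\in\mathbb R^q$ be centred Gaussian with unit variances. Moving each face of a rectangle by at most $t$ changes its probability by at most $Ct\sqrt{\log(2q)}$.

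**(G)** Gaussian comparison [9, Proposition 2.1]. Let $Z$ be as in (N), and let $Z'$ be centred Gaussian with covariances within $\Delta$ of those of $Z$, entrywise. Their probabilities of any closed rectangle differ by at most $C\sqrt\Delta\log(2q)$.

### 5.1. Influence of a single leaf

**Lemma 1.** *(a) $E_Qe^{a|T|}<\infty$ for some $a>0$.*

*(b) Let $\theta\in(0,1)$, and let $I_i$, $i\in S$, be intervals. Consider the leaves that have, for each $i\in S$, an ancestor cut in variable $i$ at a point of $I_i$. Their expected number is at most $C_\theta\prod_{i\in S}|I_i|^{1-\theta}$.*

*(c) There is a bounded linear map $h\mapsto u_h$ from $\mathcal S$ to $L^2(\Lambda)$ such that $h(x)=\int u_h(A)1_A(x)\,d\Lambda(A)$.*

*Proof.* (a) Beyond a fixed depth, $p_l\le1/4$. So $|T|$ is dominated by the total size of finitely many subcritical binary branching processes.

(b) Fix a left–right path of length $l$ and the splitting variables along it. Cutpoints in different variables are independent. The $(r+1)$-st cut in variable $i$ is uniform on an interval whose length $U$ is a product of $r$ independent uniforms. It falls in $I_i$ with probability at most
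$$E\min(1,|I_i|/U)\le|I_i|^{1-\theta}EU^{\theta-1}=|I_i|^{1-\theta}\theta^{-r}.$$
Summing over paths gives the claim with $C_\theta=\sum_l(l+1)^d(2/\theta)^l\prod_{j<l}p_j$. This is finite because $p_j\to0$.

(c) Let $\Lambda_S$ be the image of Lebesgue measure on $[0,1]^S$ under $t\mapsto\{x:x_i\le t_i,\ i\in S\}$. These measures are mutually singular; let $\Lambda_0$ be their sum. With positive probability, the path to the leftmost leaf uses exactly the variables of $S$, once each. Hence $\Lambda\ge c\Lambda_0$. The functions $g_S$ in (3) define one $g\in L^2(\Lambda_0)$, and we take $u_h=g\,d\Lambda_0/d\Lambda$. ∎

By (c), $|\nu(h)|\le C\|h\|_{\mathcal S}\,k(\nu,\nu)^{1/2}$ for every finite signed measure $\nu$. Together with (2), this gives
$$|\Sigma^{-1/2}h(X)|\le C\|h\|_{\mathcal S},\qquad |\nu_\lambda(h)|\le Cs_\lambda\|h\|_{\mathcal S},\qquad |\lambda(h)|\le Cs_\lambda\big(\|h\|_{\mathcal S}+|h(X)|\big).\tag{6}$$
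Taking $h=1$ gives $s_\lambda\ge cn^{-1/2}$. Also $|w_\lambda|\le s_\lambda\le1$.

From now on, $J$ is the integer with $\sqrt n\le2^J<2\sqrt n$. For a multi-index $\mathbf l$ we write $|\mathbf l|=\sum_il_i$.

**Lemma 2.** *For every box $A$ and every probability measure $\lambda$,*
$$|\Sigma^{-1/2}1_A(X)|+|\nu_\lambda(A)|/s_\lambda\le Cn^{1/4}\log^dn.$$
*Moreover, $s_x\ge cn^{-1/4}$ for every point $x$.*

*Proof.* We use Smolyak's decomposition [22]. Write $A=\prod_iA_i$. For $0\le l\le J$, let $h_{i,l}$ be the convolution of $1_{A_i}$ with the uniform density on $[-2^{-l},2^{-l}]$. Put $h_{i,-1}=0$, $h_{i,J+1}=1_{A_i}$ and $\Delta_{i,l}=h_{i,l}-h_{i,l-1}$. Then
$$1_A=\sum_{\mathbf l\in\{0,\dots,J+1\}^d}\ \bigotimes_i\Delta_{i,l_i}=h+r,$$
where $h$ collects the terms with $|\mathbf l|\le J$. Each such term has $\mathcal S$-norm at most $C2^{|\mathbf l|/2}$, so $\|h\|_{\mathcal S}\le CJ^dn^{1/4}$.

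For $l\ge1$, the function $\Delta_{i,l}$ vanishes beyond distance $2^{1-l}$ from the endpoints of $A_i$. Each term of $r$ is therefore bounded by one and supported on at most $2^d$ boxes with sides at most $2^{2-l_i}$.

For each such box, choose integers $0\le l_i'\le l_i$ with $|\mathbf l'|=J$. Let $\chi$ be the product of trapezoids that equal one on the sides of the box and decay to zero over distances $2^{-l_i'}$. By (D),
$$\|\chi\|_{\mathcal S}+|\chi(X)|\le Cn^{1/4}.$$
Thus $|r|$ is bounded pointwise by a sum of $CJ^d$ such functions. Since $\lambda$ is positive, (6) gives
$$|r(X)|\le CJ^dn^{1/4},\qquad\lambda(|r|)\le CJ^dn^{1/4}s_\lambda.$$
The first claim now follows from (6), from $\Sigma\succeq I$, and from
$$|\nu_\lambda(A)|\le|\nu_\lambda(h)|+\lambda(|r|)+|w_\lambda|\,|r(X)|.$$
For the second claim, apply (6) to a function $\chi$ as above with $\chi(x)=1$. ∎

### 5.2. Posterior probability of irregular forests

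For $\lambda,\mu\in\mathcal L$, define
$$\phi_A=\frac1{\sqrt m}\Big(\Sigma^{-1/2}1_A(X),\ \frac{\nu_\lambda(A)}{s_\lambda},\ \frac{\nu_\mu(A)}{s_\mu}\Big)\in\mathbb R^{n+2},\qquad V_{\mathbf T}=\sum_j\sum_{A\in T_j}\phi_A\phi_A^\top,$$
and let $V=E_{Q^m}V_{\mathbf T}$. Lemma 2 and (4) give $|\phi_A|^2\le\eta$. Each of the three diagonal blocks of $V$ has norm at most one, so $\|V\|\le3$.

A forest is *regular*, written $\mathbf T\in\mathcal R$, if the following hold.

- **(R1)** $\|V_{\mathbf T}-V\|\le7\delta$ for all $\lambda,\mu\in\mathcal L$.
- **(R2)** Every tree has at most $L$ leaves.
- **(R3)** For each variable $i$ and each interval $[j/n,(j+1)/n]$, at most $\delta m/\sqrt n$ trees cut variable $i$ in that interval.

In the Bayesian model, $Y\mid\mathbf T\sim\mathcal N(0,\Sigma_{\mathbf T})$ with
$$\Sigma_{\mathbf T}=I+\frac1m\sum_j\sum_{A\in T_j}1_A(X)1_A(X)^\top.$$
By (R1),
$$(1-7\delta)\Sigma\preceq\Sigma_{\mathbf T}\preceq(1+7\delta)\Sigma\qquad(\mathbf T\in\mathcal R).\tag{7}$$

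**Lemma 3.** *Under $f_0=0$, the quantity $E_0\Pi[\mathbf T\notin\mathcal R\mid Y]$ is negligible.*

*Proof.* **Step 1: the averaged posterior.** Let $\varphi_\Omega$ be the $\mathcal N(0,\Omega)$ density, and let $p=\int\varphi_{\Sigma_{\mathbf T}}\,dQ^m$. The function $\psi=\varphi_I/p$ is even and log-concave, because
$$1/\psi(y)=\int\exp\{y^\top f(X)-|f(X)|^2/2\}\,d\Pi(f)$$
is the Laplace transform of a symmetric measure. With $\Gamma(\Omega)=\int\psi\,\varphi_\Omega$, Bayes' formula gives
$$E_0\Pi[d\mathbf T\mid Y]=\Gamma(\Sigma_{\mathbf T})\,Q^m(d\mathbf T).\tag{8}$$
For positive definite $\Omega\preceq\Omega'$,
$$\Gamma(\Omega')\le\Gamma(\Omega)\le(\det\Omega'/\det\Omega)^{1/2}\,\Gamma(\Omega').\tag{9}$$
The first inequality follows from (A). The second follows by comparing the two densities pointwise.

**Step 2: a Lipschitz modification.** Let $G(W)=\log\Gamma(\Sigma^{1/2}W\Sigma^{1/2})$. If $W,W'\succeq I/2$, the matrix $W''=W+(W'-W)_+$ dominates both. By (9),
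$$0\le G(W)-G(W'')\le\tfrac12\operatorname{tr}\big(W^{-1}(W''-W)\big)\le\operatorname{tr}(W''-W).$$
The same holds with $W'$ in place of $W$. So $G$ is 1-Lipschitz in trace norm on $\{W\succeq I/2\}$. Let
$$\tilde G(W)=\inf_{W'\succeq I/2}\{G(W')+\|W-W'\|_1\}$$
be its McShane extension, which is 1-Lipschitz on all symmetric matrices.

Write
$$W_{\mathbf T}=\Sigma^{-1/2}\Sigma_{\mathbf T}\Sigma^{-1/2}=\Sigma^{-1}+\sum_jH_0(T_j),$$
where $H_0(T)$ is the upper left $n\times n$ block of $\sum_{A\in T}\phi_A\phi_A^\top$. Then $\operatorname{tr}H_0(T)\le\eta|T|$, $E_{Q^m}W_{\mathbf T}=I$ and $W_{\mathbf T}\succeq I/(n+1)$.

Let $r=r(\mathbf T)$ count the eigenvalues of $W_{\mathbf T}$ below $1/2$. Raising them to $1/2$ multiplies the determinant by at most $(n+1)^r$ and moves the matrix by at most $r/2$ in trace norm. By (9),
$$\Gamma(\Sigma_{\mathbf T})\le n^r\exp\tilde G(W_{\mathbf T}),\qquad\text{with equality if }r=0.\tag{10}$$

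Let $\tilde\Pi=\tilde z^{-1}e^{\tilde G(W_{\mathbf T})}Q^m$, where the normalising constant $\tilde z$ is finite by Lemma 1(a). Deleting the term $H_0(T_j)$ changes $\tilde G(W_{\mathbf T})$ by at most $\eta|T_j|$. Hence the $Q$-density $\pi_j$ of $T_j$ given $T_1,\dots,T_{j-1}$ under $\tilde\Pi$ satisfies
$$\frac{e^{-\eta|T|}}{E_Qe^{\eta|T|}}\le\pi_j(T)\le\frac{e^{\eta|T|}}{E_Qe^{-\eta|T|}}.$$
In particular, $\pi_j(T)\le2e^{\eta|T|}$ always, and $|\pi_j(T)-1|\le\delta$ when $|T|\le L$. Since $m$ is polynomial in $n$, Lemma 1(a) shows that (R2) fails with negligible $\tilde\Pi$-probability.

**Step 3: concentration under $\tilde\Pi$.** Let $H(T)$ be positive semidefinite of size $q$, vanish for $|T|>L$, and satisfy $\|H(T)\|\le b$ and $\|mE_QH\|\le v$. The conditional means of the $H(T_j)$ lie between $(1-\delta)E_QH$ and $(1+\delta)E_QH$. Applying (F) with $\sigma^2=2bv$ gives, for $\delta\le t\le1$,
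$$\tilde\Pi\Big[\Big\|\sum_jH(T_j)-mE_QH\Big\|>2tv\Big]\le2q\exp\{-t^2v/(5b)\}.\tag{11}$$

For (R1), take $H(T)=1\{|T|\le L\}\sum_{A\in T}\phi_A\phi_A^\top$, with $b=\eta L=\delta^3$, $v=3$ and $t=\delta$. The truncation changes $V$ by at most $m\eta E_Q[|T|;|T|>L]\le\delta$. By a union bound over $\lambda,\mu$, condition (R1) fails with negligible probability.

For (R3), let $H(T)$ indicate that $|T|\le L$ and that $T$ cuts the given variable in the given interval. By Lemma 1(b), $E_QH\le Cn^{-3/4}$. We may therefore take $b=t=1$ and $v=\delta m/(3\sqrt n)\ge\delta^{-3}/3$. A union bound now shows that $\tilde\Pi(\mathcal R^c)$ is negligible.

**Step 4: small eigenvalues.** For a symmetric matrix $W$, let $W^{[k]}$ be its $k$-th additive compound, acting on $\bigwedge^k\mathbb R^n$. It is linear in $W$, has size at most $n^k$, and its eigenvalues are the sums of $k$ eigenvalues of $W$ with distinct indices.

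Take $H(T)=1\{|T|\le L\}H_0(T)^{[k]}$. Its norm is at most $1\{|T|\le L\}\operatorname{tr}H_0(T)$, so (11) applies with $b=\delta^3$ and $v=k$.

If $r\ge k$, the $k$ smallest eigenvalues of $W_{\mathbf T}$ sum to less than $k/2$. This remains true after discarding the trees with more than $L$ leaves. The $Q^m$-mean of the truncated matrix is at least $(1-\delta)I$. So the deviation in (11) exceeds $k/4$, and the choice $t=1/8$ gives
$$\tilde\Pi[r\ge k]\le2n^k\exp\{-k/(320\delta^3)\}.$$
Consequently $\int_{r\ge1}n^r\,d\tilde\Pi$ is negligible.

Finally, (8) and (10) give $1\ge\tilde z\,\tilde\Pi[r=0]\ge\tilde z/2$, and hence
$$E_0\Pi[\mathcal R^c\mid Y]\le2\tilde\Pi(\mathcal R^c)+2\int_{r\ge1}n^r\,d\tilde\Pi.\qquad∎$$

### 5.3. The noise given the selected forest

Let $\mathbb P$ be the joint law of $\xi\sim\mathcal N(0,I)$ and of a forest drawn from $\Pi[\,\cdot\mid Y=\xi,\ \mathbf T\in\mathcal R]$. Write $\mathbb E$ for the corresponding expectation.

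**Lemma 4.** *For every regular $\mathbf T$ and every $a\in\mathbb R^n$,*
$$\mathbb E[e^{a^\top\xi}\mid\mathbf T]\le e^{|a|^2}.$$

*Proof.* Let $p_{\mathcal R}=\int_{\mathcal R}\varphi_{\Sigma_{\mathbf T'}}\,dQ^m(\mathbf T')$. The density of $\xi$ given $\mathbf T$ is proportional to $\varphi_I\varphi_{\Sigma_{\mathbf T}}/p_{\mathcal R}$, which is even. By (7), the function
$$y\mapsto p_{\mathcal R}(y)\exp\Big\{\frac{y^\top\Sigma^{-1}y}{2(1-7\delta)}\Big\}$$
is a mixture of log-convex functions and is therefore log-convex. The Hessian of minus the log conditional density is thus at least
$$I+\Sigma_{\mathbf T}^{-1}-\frac{\Sigma^{-1}}{1-7\delta}\succeq I-15\delta\,\Sigma^{-1}\succeq I/2.$$
The same bound holds for every exponential tilt. By (B), the function $t\mapsto\log\mathbb E[e^{ta^\top\xi}\mid\mathbf T]$ has second derivative at most $2|a|^2$. It vanishes at zero, and so does its derivative, by symmetry. ∎

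The vector $a$ may depend on $\mathbf T$ in any measurable way. No union bound over forests is needed.

### 5.4. Adding the signal

**Lemma 5.** *Let $a_1(\mathbf T),\dots,a_q(\mathbf T)\in\mathbb R^n$ be measurable, with $\log q\le C\delta^{-1/4}$ and $a_i^\top\Sigma_{\mathbf T}a_i\le1$ on $\mathcal R$. Call $\mathbf T$ good for $Y$ if it is regular and $\max_i|a_i^\top Y|\le\delta^{-1/4}$. Then $E_{f_0}\Pi[\mathbf T\text{ is not good}\mid Y]$ is negligible for $f_0\in\mathcal S(M)$.*

*Proof.* Put $F=f_0(X)$, so that $Y=F+\xi$. By (6) and (7), regular forests satisfy
$$|\Sigma_{\mathbf T}^{-1}F|^2\le F^\top\Sigma_{\mathbf T}^{-1}F\le C,\qquad|a_i^\top F|\le C,\qquad|a_i|\le1.$$
By Lemma 4, the event $\mathcal E=\{\max_i|a_i^\top(F+\xi)|>\delta^{-1/4}\}$ has negligible $\mathbb P$-probability. The same lemma shows that
$$\ell=\frac{\varphi_{\Sigma_{\mathbf T}}(F+\xi)}{\varphi_{\Sigma_{\mathbf T}}(\xi)}=\exp\big\{-F^\top\Sigma_{\mathbf T}^{-1}\xi-\tfrac12F^\top\Sigma_{\mathbf T}^{-1}F\big\}$$
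satisfies $\mathbb E\ell^2+\mathbb E\ell^{-1}\le C$.

Let $\alpha>0$ be a negligible upper bound for both $\mathbb P(\mathcal E)$ and $E_0\Pi[\mathcal R^c\mid Y]$. By Jensen's inequality,
$$\frac{p(F+\xi)}{p(\xi)}\ge\Pi[\mathcal R\mid Y=\xi]\,\mathbb E[\ell\mid\xi]\ge\frac{\Pi[\mathcal R\mid Y=\xi]}{\mathbb E[\ell^{-1}\mid\xi]}.$$
By Markov's inequality, this ratio is below $u$ with probability at most $2\alpha+Cu$. Off that event, we may replace the denominator $p(F+\xi)$ in Bayes' formula by $u\,p(\xi)$. Thus
$$E_{f_0}\Pi[\text{not good}\mid Y]\le2\alpha+Cu+\frac1u\int_{\mathcal R^c}\int\psi(y)\,\varphi_{\Sigma_{\mathbf T}}(y+F)\,dy\,dQ^m+\frac1u\mathbb E[\ell1_{\mathcal E}].$$
By (A), the inner integral is at most $\Gamma(\Sigma_{\mathbf T})$, so by (8) the double integral is at most $\alpha$. The last expectation is at most $C\sqrt\alpha$. Take $u=\alpha^{1/4}$. ∎

### 5.5. Gaussian comparison

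In the Bayesian model, put $U_\lambda=\lambda(f)-w_\lambda^\top Y=\nu_\lambda(f)-w_\lambda^\top\xi$. Given $\mathbf T$, the vector $(\Sigma^{-1/2}Y,U_\lambda/s_\lambda,U_\mu/s_\mu)$ is centred Gaussian with covariance $V_{\mathbf T}+V_\xi$, where the noise contribution $V_\xi$ does not depend on $\mathbf T$.

Since $k(X_i,\nu_\lambda)=w_{\lambda,i}$, the matrix $V+V_\xi$ is block diagonal. Its blocks are $I$ and the correlation matrix of $(Z_\lambda,Z_\mu)$. For regular $\mathbf T$, Gaussian conditioning and (R1) therefore give
$$E[U_\lambda\mid Y,\mathbf T]=8\delta s_\lambda\,a_\lambda^\top Y\quad\text{with}\quad a_\lambda^\top\Sigma_{\mathbf T}a_\lambda\le1,$$
$$\big|\operatorname{Cov}(U_\lambda,U_\mu\mid Y,\mathbf T)-\operatorname{Cov}(Z_\lambda,Z_\mu)\big|\le8\delta s_\lambda s_\mu.\tag{12}$$

Apply Lemma 5 to the vectors $a_\lambda$. Outside an event of negligible probability, $|Y|\le C\sqrt n$ and all but a negligible posterior mass of forests are good. Good forests satisfy (12) and
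$$|E[U_\lambda\mid Y,\mathbf T]|\le8\delta^{3/4}s_\lambda\qquad(\lambda\in\mathcal L).\tag{13}$$

For an arbitrary forest, $\lambda(f)$ has prior variance at most one. Its conditional posterior variance is thus at most one. Its conditional posterior mean is $a^\top Y$ with $|a|^2\le a^\top\Sigma_{\mathbf T}a\le1$. Since $s_\lambda\ge cn^{-1/2}$, forests that are not good contribute negligibly to the first two moments of $U_\lambda/s_\lambda$. Averaging (12) and (13) yields
$$|\lambda(\bar f)-w_\lambda^\top Y|\le9\delta^{3/4}s_\lambda,\qquad\hat s_\lambda^2=s_\lambda^2(1+O(\delta)).$$
This proves (a).

Given a good forest, the vector $(\lambda(f-\bar f)/s_\lambda)_\lambda$ is Gaussian, with means at most $17\delta^{3/4}$ in absolute value and covariances controlled by (12). By (G) and (N), its rectangle probabilities differ from those of $(Z_\lambda/s_\lambda)_\lambda$ by at most
$$C\delta^{1/2}\delta^{-1/4}+C\delta^{3/4}\delta^{-1/8}\le C\delta^{1/4}.$$
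Averaging over forests proves (b). ∎

## 6. Remaining Proofs

### 6.1. Two properties of the Gaussian surrogate

**Lemma 6.** *For every $\theta\in(0,1)$, $\sup_xs_x\le C_\theta n^{-1/4+\theta}$.*

*Proof.* Let $E_l$ average over dyadic intervals of length $2^{-l}$, with $E_{-1}=0$, and put
$$P_J=\sum_{|\mathbf l|\le J}\bigotimes_i(E_{l_i}-E_{l_i-1}).$$
Expanding the products and subdividing larger boxes gives $P_Jg(x)=\sum_bc_b2^J\int_{B_b}g$, with $|B_b|=2^{-J}$ and $\sum_b|c_b|\le CJ^d$. Take
$$w_i=\frac{\rho_i}{n}\sum_bc_b2^J1_{B_b}(X_i).$$
By (D), $|w|\le CJ^dn^{-1/4}$. Applying (D) to the boxes $A\cap B_b$ gives, for every box $A$,
$$|w^\top1_A(X)-P_J1_A(x)|\le CJ^{d+1}n^{-1/4}.$$

For $\Lambda$-almost every $A$,
$$1_A(x)-P_J1_A(x)=\sum_{|\mathbf l|>J}\prod_i(E_{l_i}-E_{l_i-1})1_{A_i}(x_i).$$
Each factor is bounded by one. For $l_i\ge1$ it vanishes unless the dyadic interval of length $2^{1-l_i}$ containing $x_i$ also contains a cutpoint bounding $A_i$. By Lemma 1(b), the term indexed by $\mathbf l$ has $L^2(\Lambda)$-norm at most $C_\theta2^{-(1-\theta)|\mathbf l|/2}$. These norms sum to at most $C_\theta J^d2^{-(1-\theta)J/2}$. The minimality in (2) concludes the proof. ∎

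**Lemma 7.** *There are numbers $b_n(f_0)$, tending to zero uniformly on compact subsets of $\mathcal S$, such that for every finite $\mathcal L$ and every closed symmetric convex $E\subset\mathbb R^{\mathcal L}$,*
$$P_{f_0}\big[(w_\lambda^\top Y-\lambda(f_0))_\lambda\in E\big]\ge P[(Z_\lambda)_\lambda\in E]-2b_n(f_0).$$

*Proof.* We work in $L^2(\Lambda)$. Let $e_\lambda(A)=\lambda(A)$, $\Phi u=(\langle e_{X_i},u\rangle)_i$ and $\mathsf C=(I+\Phi^*\Phi)^{-1}$. Then $w_\lambda=\Phi\mathsf Ce_\lambda$, the function $\mathsf Ce_\lambda$ is $A\mapsto\nu_\lambda(A)$, and $s_\lambda^2=\langle e_\lambda,\mathsf Ce_\lambda\rangle$.

Let $u$ be the projection of $u_{f_0}$ on the closed span of the $e_x$. It still represents $f_0$. Put
$$b_n(f_0)^2=\langle u,\mathsf Cu\rangle=\|\mathsf Cu\|^2+|\Phi\mathsf Cu|^2.$$
By Lemma 6, the contractions $\mathsf C^{1/2}$ tend to zero on each $e_x$. They therefore tend to zero uniformly on compact subsets of the closed span, which gives the claim about $b_n$.

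Since $u=\mathsf Cu+\Phi^*\Phi\mathsf Cu$,
$$w_\lambda^\top Y-\lambda(f_0)=w_\lambda^\top(\xi-\Phi\mathsf Cu)-\langle\mathsf Ce_\lambda,\mathsf Cu\rangle.$$
Removing the shift $\Phi\mathsf Cu$ changes the law of this vector by at most $b_n$ in total variation. On the finite-dimensional span of the $\mathsf Ce_\lambda$, define
$$\chi(v)=P\big[(w_\lambda^\top\xi-\langle\mathsf Ce_\lambda,v\rangle)_\lambda\in E\big],$$
and let $v_0$ be the projection of $\mathsf Cu$ on that span. The left side of the lemma is at least $\chi(v_0)-b_n$. By (2), $P[(Z_\lambda)_\lambda\in E]$ is the mean of $\chi$ under the standard Gaussian measure.

The function $\chi$ is even and log-concave. So $\{\chi>\chi(v_0)\}$ is symmetric and convex, and it excludes $v_0$. By separation, it lies in a centred slab of half-width at most $\|v_0\|\le b_n$. Its Gaussian measure is thus at most $b_n$, and the mean of $\chi$ is at most $\chi(v_0)+b_n$. ∎

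### 6.2. Proof of Theorem 3

Let $\zeta=C\delta^{1/4}$ be the bound in Theorem 1(b). For deterministic weights, choose $q$ with
$$P\big[\max_\lambda|Z_\lambda|/\omega_\lambda\le q\big]=1-\gamma-2\zeta,$$
and set $t_\lambda=q\omega_\lambda$. On the event of Theorem 1 we have $R\ge q$, so the half-widths of the band are at least $t_\lambda$.

For the weights $\hat s_\lambda$, define $q$ and $t_\lambda$ using $s_\lambda$ instead. Then $q\le C\delta^{-1/8}$. By Theorem 1, the half-widths are at least
$$t_\lambda\,\frac{1-\delta^{1/2}}{1+\delta^{1/2}}\ge t_\lambda-C\delta^{3/8}s_\lambda.$$

In both cases, on the event of Theorem 1, the band covers $f_0$ as soon as
$$|w_\lambda^\top Y-\lambda(f_0)|\le t_\lambda-C\delta^{3/8}s_\lambda\qquad\text{for all }\lambda\in\mathcal L.\tag{14}$$
By Lemma 7 and (N), this has probability at least $1-\gamma-C\delta^{1/4}-2b_n(f_0)$. ∎

### 6.3. Proofs of Theorem 2 and Corollary 1

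Let $\mathcal L$ be the grid $\{0,1/n,\dots,1\}^d$, and let $x^\circ$ be $x$ rounded down to the grid. By (3), $|f_0(x)-f_0(x^\circ)|\le Cn^{-1/2}$.

Given a regular forest, (R3) bounds the prior variance of $f(x)-f(x^\circ)$ by $\sigma^2=2d\delta n^{-1/2}$. The conditional posterior variance of this increment is then at most $\sigma^2$. Its conditional posterior mean is $\sigma a^\top Y$ with $a^\top\Sigma_{\mathbf T}a\le1$. By (R2), only polynomially many distinct increments arise as $x$ varies.

Apply Lemma 5 to these vectors $a$, and a Gaussian union bound to the centred increments. Forests that are not good are handled as in Section 5.5. Outside events of negligible sampling and posterior probability, we obtain
$$\sup_x|g(x)-g(x^\circ)|\le C\delta^{1/4}n^{-1/4}\qquad\text{for }g\in\{f,\bar f,f_0\}.\tag{15}$$

For (a), put $s_*=\sup_xs_x$. At grid points, (6) gives
$$|w_x^\top Y-f_0(x)|\le Cs_*+|w_x^\top\xi|,\qquad|w_x|\le s_*.$$
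Theorem 1, (15) and Gaussian union bounds show that $R_n$ and $\|f-f_0\|_\infty$ are at most $Cs_*\sqrt{\log n}$ with probability tending to one. Lemma 6 gives the stated upper bounds. The lower bound on $R_n$ follows from Theorem 1(b) at one point and from $s_x\ge cn^{-1/4}$.

For (b), note that $R_n$ is at least the radius of the grid band with unit weights. By (15) and Lemma 2, it suffices to have (14) with $C\delta^{1/4}s_x$ in place of $C\delta^{3/8}s_x$. Lemma 7 and (N) give coverage at least
$$1-\gamma-C\delta^{1/4}\sqrt{\log n}-2b_n(f_0).$$

For Corollary 1, use a common grid in both samples. The proofs of Lemma 3 and (15) only require a mesh of order $1/n$. The errors in the posterior means and in (15) add. The errors in Theorem 1(b) add too, because the two posteriors are independent and rectangles are preserved by translation and reflection. The surrogate is $Z^1-Z^0$, whose standard deviations dominate those of each sample. Finally, the proof of Lemma 7 applies on $L^2(\Lambda)\oplus L^2(\Lambda)$, with $(e_x,-e_x)$ in place of $e_\lambda$. The preceding argument then goes through unchanged. ∎

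### 6.4. Proof of Theorem 4

Put $v_B=1_B(X)/\sqrt{n_B}$. Lemma 2 gives $|\Sigma^{-1/2}v_B|\le Cn^{-\kappa/2}\log^dn$. Since $\lambda_B$ is supported on the design,
$$\sqrt{n_B}\,w_{\lambda_B}=(I-\Sigma^{-1})v_B,\qquad\sqrt{n_Bn_{B'}}\operatorname{Cov}(Z_{\lambda_B},Z_{\lambda_{B'}})=v_B^\top(I-\Sigma^{-1})v_{B'}.$$
These covariances are within $Cn^{-\kappa}\log^{2d}n$ of those of $\mathbb W$.

By (6), the mean and standard deviation of $v_B^\top\Sigma^{-1}Y$ are $O(n^{-\kappa/2}\log^dn)$. A union bound and Theorem 1(a) yield
$$\max_B\sqrt{n_B}\,|\lambda_B(\bar f)-\bar Y_B|\le2n^{-\kappa/8}$$
with probability tending to one. The first assertion follows from Theorem 1(b), (G) and (N).

In the same way, the radius lies between the quantiles of $\max_B|\mathbb W_B|$ at levels $1-\gamma\pm o(1)$. Moreover, $\sqrt{n_B}\,\lambda_B(\bar f-f_0)=\mathbb W_B+O(n^{-\kappa/8})$ uniformly in $B$. By (N), the coverage tends to $1-\gamma$. ∎

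### 6.5. Proof of Theorem 5

Take $f_0=0$ and $N=\lceil n^{1/2-\kappa}\rceil$. Identity (8) holds for every $m$. The forest without splits alone gives
$$\psi\le(1-p_0)^{-m}\sqrt{n+1}\le e^{CN}.$$
Let $\mathcal B$ be the set of forests with more than $C_1N$ leaves in total. For a large integer $C_1$, Lemma 1(a) and (8) give
$$E_0\Pi[\mathcal B\mid Y]\le e^{CN}Q^m(\mathcal B)\le e^{-N}.$$

Let $P_{\mathbf T}$ be the orthogonal projection on the span of the vectors $1_A(X)$, for $A$ a leaf of $\mathbf T$. Gaussian conditioning gives
$$E[|f(X)|^2\mid Y,\mathbf T]\le|P_{\mathbf T}Y|^2+\operatorname{rank}P_{\mathbf T}.$$
Outside $\mathcal B$ there are at most $(n+1)^{2dC_1N}$ such projections, each of rank at most $C_1N$. By the chi-square moment generating function, the expected maximum of $|P_{\mathbf T}Y|^2$ over them is at most $CN\log n$. On $\mathcal B$, use the bound $|Y|^2+n$ and the Cauchy–Schwarz inequality. Thus $E_0E[|f(X)|^2\mid Y]\le CN\log n$, and some design point $x_n$ satisfies
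$$E_0E[f(x_n)^2\mid Y]\le Cn^{-1/2-\kappa}\log n.$$

By Chebyshev's inequality, the credible interval at $x_n$ lies within $(1+\gamma^{-1/2})E[f(x_n)^2\mid Y]^{1/2}$ of zero. With $P_0$-probability tending to one, it therefore excludes $n^{-1/4}/\log n$.

Let $g_n$ be the tent function (5) centred at the first coordinate of $x_n$, so that $g_n(x_n)=n^{-1/4}/\log n$. The set $\mathcal F=\{0\}\cup\{g_n:n\ge2\}$ is compact in $\mathcal S$. Since $|g_n(X)|\to0$, the total variation distance between $P_{g_n}$ and $P_0$ tends to zero. The coverage at $g_n$ therefore tends to zero. ∎
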